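\documentclass[aps,pre,amsmath,amssymb,nofootinbib]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\da{{\partial a}}

\begin{document}

\title{Clusters split only when solutions almost freeze:\\
random $k$-satisfiability for $k\ge3$ and $q$-coloring for $q\ge4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We follow the entire set of solutions of random $k$-satisfiability ($k\ge3$), hypergraph coloring and graph $q$-coloring ($q\ge4$) as constraints are added one by one. A cluster is a connected component under single-variable changes. We prove that, with high probability: $(i)$ at any bounded density, whenever a cluster splits, each piece contains an almost frozen solution, in which a fixed positive fraction of the variables survives any prescribed number of whitening rounds; $(ii)$ the whole solution set is non-empty and connected below the density $\alpha_0$ at which extensive whitening cores cease to be exponentially unlikely. For $k$-satisfiability we show $\alpha_0\ge 2^k/(3k)$, and $\alpha_0\ge2$ when $k=3$. We do not prove that connectivity fails immediately above $\alpha_0$. The main technical step is a repair and local connectivity theorem that holds around every quickly whitening assignment, however atypical.
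\end{abstract}

\maketitle

\section{Introduction}

A random $k$-SAT formula consists of $M=\lfloor\alpha N\rfloor$ independent uniform clauses of length $k$ on $N$ Boolean variables. Its solutions form a graph, in which two solutions are adjacent if they differ in one variable. The statistical mechanics of the problem, and the Survey Propagation algorithm, rest on the idea that this graph breaks into clusters as $\alpha$ grows, and that clusters can be recognized by their frozen variables~\cite{MPZ}. Frozen variables are detected by a peeling procedure called whitening, whose fixed point is the core of a solution~\cite{Parisi,MMW,AR}.

Montanari, Ricci-Tersenghi and Semerjian~\cite{MRS}, following~\cite{KMRSZ}, argued that the two notions must be kept apart: the clusters that carry the uniform measure form at a density $\alpha_{\rm d}$ and freeze only at a larger one, $\alpha_{\rm f}$. For large $k$, shattering before rigidity has now been proved by Wang, Yin, Yu and Zhang~\cite{WYYZ}. It was also noticed in~\cite{MRS} that very small clusters, selected by negative values of the Parisi parameter, appear well before $\alpha_{\rm d}$. That regime was left open. It leads to a basic question: what breaks the solution set for the first time, and can this happen while all solutions are far from frozen?

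Rigorous results on connectivity mostly concern \emph{almost all} solutions and large $k$. The strongest we know of reaches $\alpha\sim 2^k\log k/k$~\cite{WYYZ}. For \emph{all} solutions, the bound recorded there is the threshold of the pure literal rule, which is about $1.64$ for $k=3$ and tends to zero with $k$~\cite{BFU,Molloy}. For colorings, Anastos and Frieze~\cite{AF} located the connectivity threshold to leading order at large degree. Atypical frozen solutions were studied with the cavity method in~\cite{BDSZ}.

In this paper we give an answer that needs no large parameter. It covers $k$-SAT, $k$-NAE-SAT and the coloring of $k$-uniform hypergraphs for all $k\ge3$, and graph coloring with $q\ge4$ colors. With high probability (w.h.p.) as $N\to\infty$:
\begin{enumerate}
\item[$(i)$] At any bounded density, a new constraint can split a cluster only into pieces that each contain an almost frozen solution.
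\item[$(ii)$] All solutions lie in one cluster as long as extensive cores are exponentially unlikely. For $k$-SAT this cluster has diameter $O(N)$.
\item[$(iii)$] In particular, this holds for $k$-SAT when $\alpha<2^k/(3k)$, and for $3$-SAT when $\alpha<2$.
\end{enumerate}
Thus clustering and freezing, which occur at different densities for typical solutions, are tied together once all solutions are taken into account.

Several ingredients come from earlier work. Repairing a solution after each added constraint was studied in~\cite{KK}, and tree-shaped rearrangements in~\cite{Sem}. The closest argument is that of~\cite{WYYZ}, where repairs by forcing trees are combined with local connectivity around typical solutions, for large $k$. The difficulty here is that an arbitrary solution can contain variables of unbounded whitening depth, whose rearrangements are large and interfere with each other. We control them with a randomized branching construction.

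Section~\ref{sec:def} fixes the definitions and Section~\ref{sec:res} states the results. In Section~\ref{sec:global} we derive the two structural theorems from a local statement, which is proved in Section~\ref{sec:local}. Section~\ref{sec:bounds} contains the explicit bounds and Section~\ref{sec:concl} our conclusions. A standard random graph estimate is left to the Appendix.

\section{Constraint satisfaction problems on sparse graphs}
\label{sec:def}

\subsection{Models and clusters}

There are $N$ variables with values in $\{1,\dots,q\}$. A constraint $a$ acts on a set $\da$ of $k$ distinct variables and forbids some $k$-tuples of values. Throughout, we are in one of two cases.
\begin{itemize}
\item[(A)] $k\ge3$, $q\ge2$, and any two tuples forbidden by the same constraint differ in every coordinate.
\item[(B)] $k=2$, $q\ge4$, and each constraint requires its two variables to differ.
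\end{itemize}
The sets $\partial a_1,\partial a_2,\dots$ are independent uniform $k$-subsets. We write $F_m$ for the instance made of the first $m$ constraints, and $M=\lfloor\alpha N\rfloor$. A \emph{sub-instance} is any subset of the constraints of $F_M$.

The \emph{standard ensembles} are $k$-SAT (each constraint forbids one uniform Boolean tuple), $k$-NAE-SAT (a uniform Boolean tuple and its complement), and $q$-coloring (the constant tuples), with $k$ and $q$ as in (A) or (B).

A \emph{cluster} of an instance is a connected component of its solutions under changes of one variable. Distances between assignments are Hamming distances. Two variables are neighbors if they share a constraint, and $B_r(D)$ is the set of variables within $r$ steps of the set $D$ in $F_M$.

\subsection{Whitening}

Fix an instance $F$ and an assignment $x$, not necessarily a solution. For $v\in\da$ and $c\ne x_v$, we say that $a$ \emph{blocks} $(v,c)$ if $a$ is violated after $x_v$ is changed to $c$. A blocking constraint is satisfied by $x$. It blocks only one pair in case (A), and two in case (B).

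Given a set $D$ of protected variables, let $U_0^D$ contain all variables and put
\begin{equation}
U^D_{t+1}=D\cup\{v:\ \text{for each $c\ne x_v$, some $a$ with $\da\subseteq U^D_t$ blocks $(v,c)$}\}\ .
\end{equation}
These sets decrease with $t$. A variable $v\in U^D_{t-1}\setminus U^D_t$ has \emph{level} $t$. It has an \emph{escape value} $c_v\neq x_v$ such that every constraint blocking $(v,c_v)$ contains a variable of smaller level.

For $D=\emptyset$ this is the usual whitening, and we write $U_t(x,F)$. Its limit is the \emph{core} of $x$. This is the largest set $K$ such that all pairs $(v,c)$ with $v\in K$ are blocked by constraints inside $K$. The variables in the core of a solution are constant on its cluster. We call $x$ \emph{$(u,T)$-frozen} in $F$ if
\begin{equation}
|U_T(x,F)|>uN\ .
\end{equation}
``Almost frozen'' refers to this property with $u$ fixed and $T$ arbitrarily large.

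\subsection{Local sparsity}

The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:sparse}
For all $k,\alpha$ and $\theta>0$ there is $\rho(\theta)>0$ such that, w.h.p., every set $W$ of at most $\rho(\theta)N$ variables meets at most $\theta N$ constraints of $F_M$ and satisfies
\begin{equation}\label{eq:sparse}
\sum_{a\in F_M}\big(|\da\cap W|-1\big)_+\le(1+\theta)|W|\ .
\end{equation}
For each $u'>0$, the probability that (\ref{eq:sparse}) fails for some $W$ with $u'N\le|W|\le\rho(\theta)N$ is exponentially small in $N$.
\end{lemma}

Each proof below uses this lemma for finitely many values of $\theta$. We fix
\begin{equation}
u_0=\tfrac13\,\rho(1/200)\ ,\qquad u=u_0/2\ .
\end{equation}
These constants depend only on $k$ and $\alpha$. We shall use three simple facts.

\emph{Small balls.} For fixed $r$ and $\epsilon>0$, one has $|B_r(D)|\le\epsilon N$ whenever $|D|/N$ is small enough. This follows by iterating the first assertion of the lemma.

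\emph{Stability.} Induction on $t$ gives $U^D_t\subseteq U_t\cup B_t(D)$. It also shows that $U_t(x,F)$ and $U_t(y,F')$ coincide outside $B_t(D)$, provided $D$ contains the variables where $x$ and $y$ differ and all variables of the constraints in which the sub-instances $F,F'$ differ. So for fixed $T$, changing a small enough fraction of variables and constraints changes $|U_T|/N$ by as little as we wish.

\emph{Long paths.} Suppose that in a graph the nodes outside a set $Q$ have degree two, and those of $Q$ have degrees at most $d_v$, with $d_v\geq 1$. Then at most $(r+1)\sum_{v\in Q}d_v$ nodes lie within distance $r$ of $Q$.

\section{Splitting, freezing and connectivity}
\label{sec:res}

\subsection{How clusters appear and disappear}

Each cluster of $F_{m+1}$ lies inside a cluster of $F_m$. Our first result describes every way in which this correspondence can fail to be one to one.

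\begin{theorem}\label{thm:split}
Assume (A) or (B), and fix $\alpha>0$ and $T\ge1$. W.h.p.\ the following holds for all $m<M$ and all clusters $C$ of $F_m$.
\begin{enumerate}
\item[(a)] If $C$ contains two or more clusters of $F_{m+1}$, each of them contains a solution that is $(u,T)$-frozen in $F_{m+1}$.
\item[(b)] If $C$ contains no cluster of $F_{m+1}$, every solution in $C$ is $(u,T)$-frozen in $F_m$.
\end{enumerate}
\end{theorem}

The fraction $u$ does not depend on $T$. The proof uses only the properties in Lemma~\ref{lem:sparse}, so the forbidden tuples and the order of the constraints may be chosen by an adversary.

By part (a), the number of clusters of $F_M$ is at most one plus the total number of $(u,T)$-frozen solutions of $F_1,\dots,F_M$. There is no conflict with $\alpha_{\rm d}<\alpha_{\rm f}$: the almost frozen solutions of a new cluster may have negligible weight, and later constraints may remove them.

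The restriction $q\ge4$ in (B) is necessary. At average degree below one, an isolated triangle appears with probability bounded away from zero and disconnects the $3$-colorings. Yet almost all vertices then lie in small trees, which whiten quickly.

\subsection{The connected regime}

For a standard ensemble, let ${\cal K}(\alpha,s)$ be the event that some $F_m$ with $m\le\alpha N$ has a solution whose core contains at least $sN$ variables. Define
\begin{equation}
\alpha_0=\sup\Big\{\alpha:\ \limsup_{N\to\infty}\frac1N\log\P[{\cal K}(\alpha,s)]<0\ \text{ for all } s>0\Big\}\ .
\end{equation}

\begin{theorem}\label{thm:conn}
Consider a standard ensemble.
\begin{enumerate}
\item[(a)] If $\alpha<\alpha_0$, there is $T$ such that w.h.p.\ no $F_m$ with $m\le M$ has a $(u,T)$-frozen solution, and each of these instances has exactly one cluster. For $k$-SAT, any two solutions of $F_m$ are moreover joined by $O(N)$ flips through solutions.
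\item[(b)] If $\alpha>\alpha_0$, there is an infinite sequence of sizes $N$ along which, for every $T$, w.h.p.\ some $F_m$ with $m\le M$ has a $(u,T)$-frozen solution.
\end{enumerate}
\end{theorem}

Part (b) shows that $\alpha_0$, although defined through rare events, marks the onset of almost frozen solutions in typical instances. Part (a) turns a first moment bound on cores into a proof of connectivity, as in the following examples.

\begin{theorem}\label{thm:bounds}
For $k$-SAT, $\alpha_0\ge2^k/(3k)$ for all $k\ge3$, and $\alpha_0\ge2$ for $k=3$. For graph coloring with $q$ large enough, the average degree $2\alpha_0$ is at least $q(\log q-\log\log q-1)$.
\end{theorem}

For colorings, connectivity up to the leading order $q\log q$ is due to~\cite{AF}.

\subsection{The local statement}

Theorems~\ref{thm:split} and~\ref{thm:conn} rest on the following description of the neighborhood of an assignment that whitens quickly.

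\begin{proposition}\label{prop:local}
Assume (A) or (B). For all $T\geq1$ and $\zeta>0$ there is $\delta>0$ such that, w.h.p., the following holds for every sub-instance $F$ and every assignment $x$ with $|U_T(x,F)|\le u_0N$.
\begin{enumerate}
\item[(R)] If $x$ violates at most $\delta N$ constraints of $F$, then $F$ has a solution within distance $\zeta N$ of $x$.
\item[(C)] If $x$ is a solution of $F$, every solution $y$ within distance $\delta N$ of $x$ lies in the cluster of $x$. For $k$-SAT, $2N$ flips suffice to reach it.
\end{enumerate}
\end{proposition}

\section{From local repairs to the whole solution set}
\label{sec:global}

Given $T$, choose $\delta_1>0$ with two properties: (C) holds up to distance $\delta_1N$, and changing $\delta_1N$ variables and $\delta_1N$ constraints changes $|U_T|$ by at most $uN$. Put $\zeta=\delta_1/3$, and choose $\eta\le\delta_1$ such that (R) holds with this $\zeta$ for up to $\eta N$ violated constraints.

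\subsection{Proof of Theorem~\ref{thm:split}}

For (b), suppose that $x\in C$ is not $(u,T)$-frozen in $F_m$. Then $|U_T(x,F_{m+1})|\le u_0N$, so (R) gives a solution $y$ of $F_{m+1}$ within $\zeta N$ of $x$. By (C) applied to $F_m$, it lies in $C$.

For (a), let $C'\subseteq C$ be a cluster of $F_{m+1}$ with no $(u,T)$-frozen solution. Take a path $x^0,\dots,x^n$ in $C$ from a point of $C'$ to any other solution of $F_{m+1}$ in $C$. We construct points $y^i\in C'$ within $\zeta N$ of $x^i$, starting from $y^0=x^0$.

Given $y^i$, the point $x^{i+1}$ is within $\zeta N+1$ of it, so $|U_T(x^{i+1},F_{m+1})|\le u_0N$. It violates at most one constraint of $F_{m+1}$. By (R) there is a solution $y^{i+1}$ of $F_{m+1}$ within $\zeta N$ of $x^{i+1}$. The distance from $y^i$ to $y^{i+1}$ is at most $2\zeta N+1\le\delta_1N$, so $y^{i+1}\in C'$ by (C).

A last use of (C), at $y^n$, gives $x^n\in C'$. Hence $C'$ is the only cluster of $F_{m+1}$ in $C$. \qed

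\subsection{Proof of Theorem~\ref{thm:conn}(a)}

Fix $\alpha'\in(\alpha,\alpha_0)$. We show that an almost frozen solution becomes frozen at a small exponential cost.

Let $x$ be a $(u,T)$-frozen solution of $F_m$, with $m\le M$. For some $t<T$ we have $|U_t\setminus U_{t+1}|\le N/T$. So only $r\le qN/T$ pairs $(v,c)$ with $v\in U_t$ lack a blocking constraint inside $U_t$.

A fresh constraint lies inside $U_t$ and blocks a given such pair with probability at least $\kappa/N$, where $\kappa\in(0,1)$ does not depend on $T$. For SAT and NAE-SAT this follows from $|U_t|>uN$. For colorings we need each color to occupy a fraction of $U_t$ bounded away from zero. Every variable of $U_{t+1}$ has that color or is adjacent to a variable of $U_t$ that has it, so this follows from the small ball property. Below we discard the event, of probability $o(1)$, that this property fails for $F_m$.

While $j$ pairs remain unblocked, the next constraint blocks one of them from inside $U_t$ with probability at least $j\kappa/(2N)$. Such a constraint is satisfied by $x$. Hence, with probability at least
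\begin{equation}
\prod_{j=1}^{r}\frac{j\kappa}{2N}\ \ge\ \Big(\frac{\kappa r}{2eN}\Big)^{r}\ \ge\ e^{-\epsilon_TN}\ ,\qquad \lim_{T\to\infty}\epsilon_T=0\ ,
\end{equation}
after at most $r$ steps $x$ is a solution whose core contains $U_t$.

Apply this at the first $m$ for which such an $x$ exists. If $q/T<\alpha'-\alpha$, the probability that there is such an $m\le M$ is at most
\begin{equation}
e^{\epsilon_TN}\,\P[{\cal K}(\alpha',u)]+o(1)\ ,
\end{equation}
which tends to zero when $T$ is large enough. Since $F_0$ has one cluster, Theorem~\ref{thm:split} shows that every $F_m$ with $m\le M$ has exactly one.

It remains to bound the diameter $\Delta_m$ of the solution graph for $k$-SAT. Let $m\le m'\le\min(m+\eta N,M)$. Join two solutions of $F_{m'}$ by a shortest path of solutions of $F_m$. Keep its endpoints and every $\lfloor\zeta N\rfloor$-th point, and use (R) to replace each interior point kept by a solution of $F_{m'}$ within $\zeta N$. Consecutive points are now within $\delta_1N$ of each other, so (C) gives
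\begin{equation}
\Delta_{m'}\le2N\big(1+\Delta_m/\lfloor\zeta N\rfloor\big)\ .
\end{equation}
We have $\Delta_0=N$, and a bounded number of such steps reaches any $m\le M$. \qed

\subsection{Proof of Theorem~\ref{thm:conn}(b)}

For some $s>0$, the event ${\cal K}(\alpha,s)$ has probability $e^{-o(N)}$ along a sequence of sizes. If $W$ is a core, the left side of (\ref{eq:sparse}) is at least $2|W|$ in case (A) and $3|W|/2$ in case (B). By Lemma~\ref{lem:sparse}, cores of size between $sN$ and $3u_0N$ are exponentially unlikely. So ${\cal K}(\alpha,3u_0)$ also has probability $e^{-o(N)}$ along this sequence.

By the bounded differences inequality, w.h.p.\ the list of constraints can be brought into this event by replacing $o(N)$ of its entries. Let $x$ be the resulting solution, $m$ its index and $K$ its core. Let $D$ be the set of variables of the replacement constraints. Induction on $t$ gives $K\setminus B_t(D)\subseteq U_t(x,F_m)$ in the original instance. Thus $x$ violates $o(N)$ constraints of $F_m$, and $|U_T(x,F_m)|>u_0N$.

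Let $j\le m$ be the first index with $|U_T(x,F_j)|>u_0N$; clearly $j\ge1$. By (R), $F_{j-1}$ has a solution $y$ within $\zeta N$ of $x$. By the choice of $\delta_1$, $|U_T(y,F_{j-1})|>u_0N-uN=uN$. \qed

\section{The neighborhood of a quickly whitening assignment}
\label{sec:local}

We now prove Proposition~\ref{prop:local}. In (R), let $D$ be the set of variables of the violated constraints. In (C), let $D$ be the set where $x$ and $y$ differ. In both cases $|D|\le k\delta N$, and $\delta$ will be chosen last.

\subsection{Constraints on three or more variables}
\label{sec:A}

Put $U=U^D_T(x,F)$. By stability, $|U|\le2u_0N$ for small $\delta$. Give each variable a second value $c_v\ne x_v$: its escape value if $v\notin U$, the value $y_v$ if $v\in D$ and we are proving (C), and any value otherwise. We shall find a set $W\supseteq D$ with $|W|\le\zeta N$ such that the solutions in the box
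\begin{equation}
{\cal B}=\{z:\ z_v\in\{x_v,c_v\}\text{ for }v\in W,\quad z_v=x_v\text{ for }v\notin W\}
\end{equation}
form a non-empty connected set. This gives both (R) and (C).

\medskip\emph{Weights.}
If $a$ blocks $(v,c_v)$, call $v=v_a$ the \emph{head} of $a$. Call such a constraint \emph{internal} if $\da\subseteq U$. For each internal $a$, fix two variables of $\da\setminus\{v_a\}$, its \emph{tails}.

By (\ref{eq:sparse}) with $\theta=1/200$, the heads and tails of any $j$ internal constraints cover at least $1.9\,j$ variables. The max-flow min-cut theorem then gives weights $w(a,v)\ge0$, supported on the head and tails of $a$, with
\begin{equation}
\sum_v w(a,v)=1.9\ ,\qquad \sum_a w(a,v)\le1\ .
\end{equation}
Let $\omega(v)\le1$ be the total weight that $v$ receives as a tail. Then $w(a,v_a)\le1-\omega(v_a)$. Consequently the two tails of $a$ have total weight at least $0.9+\omega(v_a)$, and each has weight at least $\omega(v_a)-0.1$. Call a tail \emph{heavy} if its weight is at least $0.2$. The heavy tails of $a$ have total weight at least
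\begin{equation}\label{eq:heavy}
0.7+\omega(v_a)\ \ge\ 1.7\,\omega(v_a)\ .
\end{equation}

\medskip\emph{A branching process.}
Place a particle of generation $0$ on each variable of $D$. A particle of generation $g$ on $v$ has children through every constraint $a$ with head $v$, as follows.
\begin{itemize}
\item If $v\notin U$: one child, on a variable of $a$ of smaller level.
\item If $v\in U$ and $a$ is not internal: one child, on a variable of $a$ outside $U$.
\item If $a$ is internal and $g\not\equiv2\pmod 3$: one child, on a heavy tail chosen independently with probability proportional to its weight.
\item If $a$ is internal and $g\equiv2\pmod3$: a child on each of the two tails.
\end{itemize}
Let $W$ be the set of visited variables. A particle outside $U$ has all its descendants outside $U$, and fewer than $T$ generations of them.

For $v\in U$, let $p_g(v)$ be the mean number of particles of generation $g$ on $v$. By (\ref{eq:heavy}), $p_1\le\omega/0.7$. Suppose that $p_g\le\lambda\omega$. If $g\not\equiv2$, then (\ref{eq:heavy}) gives
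\begin{equation}
p_{g+1}(v)\le\sum_{a:\ v\text{ is a tail of }a}\lambda\,\omega(v_a)\frac{w(a,v)}{0.7+\omega(v_a)}\le\frac{\lambda}{1.7}\,\omega(v)\ .
\end{equation}
If $g\equiv2$, the particles of generation $g$ in $U$ were placed on heavy tails. Only heads with $\omega(v_a)\ge0.2$ then contribute, and for these each tail has weight at least $\omega(v_a)/2$. Hence $p_{g+1}\le2\lambda\omega$.

Since $2/1.7^2<0.7$, there is an outcome in which at most $C(0.7)^{g/3}N$ particles of generation $g$ or more lie in $U$, with $C$ an absolute constant. If $Y$ is the set of their positions, then $W\subseteq B_T(B_g(D)\cup Y)$. Choosing first $g$ large and then $\delta$ small makes $|W|/N$ arbitrarily small. We may therefore assume
\begin{equation}
|W|\le\min\{\zeta,\rho(\theta)\}\,N\ ,\qquad\theta=\frac1{12(T+5)}\ .
\end{equation}

\medskip\emph{The solutions in the box.}
Call a forbidden tuple \emph{live} if it occurs at some point of ${\cal B}$. Suppose the claim fails, and let $A$ be a minimal set of constraints whose solution set in ${\cal B}$ is empty or disconnected. Every $a\in A$ has a live tuple.

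Each $a\in A$ has $n_a=|\da\cap W|\ge2$. Indeed, if $x$ violates $a$ then $\da\subseteq D$. Otherwise $n_a\ge1$, and if $n_a=1$ the one variable of $a$ in $W$ would be its head, which has a child through $a$.

Let $X$ be the set of variables of $W$ that occur in $A$. Minimality has two consequences.

(1) \emph{Both values of each $v\in X$ occur in live tuples of $A$.} Otherwise every solution can move $v$ to a value that satisfies all its constraints in $A$. Among assignments with this value, the solutions of $A$ are those of a smaller set of constraints not involving $v$. They form a non-empty connected set.

(2) \emph{Each $v\in X$ occurs in at least two constraints of $A$.} Suppose it occurs only in $a$. Any solution of $A\setminus\{a\}$ becomes a solution of $A$ after adjusting $v$. A path of solutions of $A\setminus\{a\}$ can be followed while satisfying $a$, as follows. Ignore its changes of $v$. Before another variable $v'$ changes, pick $v''\in\da\setminus\{v,v'\}$. At most one forbidden tuple of $a$ contains the current value of $v''$, and we set $v$ to disagree with that tuple. At the end, give $v$ its required final value. This contradicts the choice of $A$.

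Now consider the bipartite incidence graph of $X$ and $A$. All its degrees are at least two, and by (\ref{eq:sparse})
\begin{equation}
\sum_{a\in A}(n_a-2)+\sum_{v\in X}(\deg v-2)=2\Big[\sum_{a\in A}(n_a-1)-|X|\Big]\le2\theta|X|\ .
\end{equation}
The nodes of degree three or more thus have total degree at most $6\theta|X|$. By the long path fact, some $v_0\in X$ is at distance more than $2(T+3)$ from all of them.

Define $v_1,\dots,v_{T+3}$ successively. By (1), some $a\in A$ has a live tuple in which $v_i$ takes the value $x_{v_i}$. It has exactly one other variable in $W$, which we call $v_{i+1}$. Since $k\ge3$, this constraint is not contained in $D$, so $x$ satisfies it. The tuple therefore gives $v_{i+1}$ its second value, and $v_{i+1}$ is the head of $a$. Hence every particle on $v_{i+1}$ has exactly one child through $a$, and that child is on $v_i$.

A particle on $v_{T+3}$ thus has a line of descendants on $v_{T+2},\dots,v_0$. The particles on $v_{T+3},\dots,v_T$ have at least $T$ generations of descendants, so they lie in $U$. The three constraints joining them are then internal. One of the three parents has generation $2$ modulo $3$, and has two children through its constraint. This is a contradiction.

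For $k$-SAT, a variable occurring in a single clause already fails (1). So every non-empty set of clauses with live tuples can be reduced by the operation in (1), which is the pure literal rule. Following these reductions, all solutions in ${\cal B}$ reach one common solution, changing each variable at most once. This gives the bound $2N$. \qed

\subsection{Graph coloring, a special case}

The previous argument needs a third variable in each constraint. For graphs we instead recolor the outside of a small set $S\supseteq D$, until $S$ can be recolored freely. Repeated edges may be deleted. We write $e(X)$ and $e(X,Y)$ for the numbers of edges of $F$ inside $X$ and between $X$ and $Y$.

\medskip\emph{A closed set around $D$.}
Put $\theta=1/(100(T+4))$ and $\rho'=\rho(\theta/2)$. Let $S$ maximize $e(S)-(1+\theta)|S|$ over the sets $S\supseteq D$ with $|S|\le\rho'N$. Comparing with $D$ and using (\ref{eq:sparse}) gives $|S|\le4|D|/\theta$. By maximality,
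\begin{equation}\label{eq:closed}
e(X)+e(X,S)\le(1+\theta)|X|\qquad\text{if } X\cap S=\emptyset,\quad |X|\le\rho'N-|S|\ .
\end{equation}

Let $L_1$ and $L_2$ be the sets of vertices at distance one and two from $S$ in $F$, and let $O$ be the set of vertices further away. The set $S\cup L_1\cup L_2$ is an arbitrarily small fraction of the vertices when $\delta$ is small. Apply (\ref{eq:closed}) to sets of at most four vertices. It shows that $L_1$ and $L_2$ are independent sets, that each vertex of $L_1$ has one neighbor in $S$, and that each vertex of $L_2$ has one neighbor in $L_1$.

For $X\subseteq O$ put $E(X)=e(X)+e(X,L_2)$. We claim that
\begin{equation}\label{eq:rel}
E(X)\le(1+4\theta)|X|\ \text{ if }|X|\le\tfrac12\rho'N\ ,\qquad
E(X)\le1.01\,|X|\ \text{ if }|X|\le2u_0N\ .
\end{equation}
For the first bound, add to $X$ its neighbors in $L_2$ and their neighbors in $L_1$. This adds $j\le2E(X)$ vertices and $j$ further edges. So (\ref{eq:closed}) gives $E(X)\le(1+\theta)|X|+2\theta E(X)$, as required. For the second we may assume $|X|>\rho'N/2$. Then (\ref{eq:sparse}) gives $E(X)\le1.005(|X|+|L_2|)$, which suffices for small $\delta$.

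Call $v\in X$ \emph{plain} if it has exactly two neighbors in $X$ and none in $L_2$. Suppose that $E(X)\le(1+\epsilon)|X|$ and that every vertex of $X$ has degree at least two in $X\cup L_2$. Then
\begin{equation}
\sum_{v\in X}(\deg v-2)+e(X,L_2)\le2\epsilon|X|\ ,
\end{equation}
so the non-plain vertices have total degree at most $6\epsilon|X|$. The long path fact gives:
\begin{itemize}
\item[$(*)$] If $X\neq\emptyset$ and $6(r+1)\epsilon<1$, some vertex of $X$ has only plain vertices within distance $r$ in $X$.
\end{itemize}

\medskip\emph{The target.}
For each $v\in L_1$ choose a color $b(v)\ne x_v$, and \emph{prescribe} it to all neighbors of $v$ in $L_2$. We shall reach the prescribed colors by legal single-vertex changes on a small subset of $L_2\cup O$. These changes do not depend on the colors in $S$, so they apply to $x$ and $y$ alike.

This is enough. Afterwards, with the colors on $L_2\cup O$ fixed, each vertex of $L_1$ has at least three available colors and one neighbor in $S\cup L_1$. Each vertex of $S$ has $q\ge4$ available colors, and by (\ref{eq:sparse}) every non-empty subset of $S$ contains a vertex with at most two neighbors in it.

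So the vertices of $S\cup L_1$ can be deleted one at a time, each having at least two more available colors than remaining neighbors. By the classical induction~\cite{DFFV}, their proper colorings form a non-empty connected set: a deleted vertex can always change color just before a neighbor takes its own. This proves (R) and (C).

\medskip\emph{An order on the vertices.}
Whiten $x$ for $T$ rounds with $S\cup L_1\cup L_2$ protected, and let $U$ be the set of surviving vertices of $O$. Again $|U|\le2u_0N$. Order $O\cup L_2$ by listing first $O\setminus U$ by increasing level, then $U$, then $L_2$.

Inside $U$ we use the following removal order. Let $X$ be the part of $U$ not yet removed. If a vertex of $X$ has degree at most one in $X\cup L_2$, remove it. Otherwise remove a vertex given by $(*)$ with $r=10$ and $\epsilon=0.01$, and call it \emph{exceptional}.

Exceptional vertices have two later neighbors, and the other vertices of $U$ have at most one. Along an increasing path, exceptional vertices are more than ten steps apart. Indeed, the ten vertices after an exceptional one were plain when it was removed, and each has its predecessor as an earlier neighbor.

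A color $c\ne x_v$ is \emph{admissible} for $v\in O$ if no later neighbor has color $c$ in $x$. The escape color of a vertex of $O\setminus U$ is admissible. An exceptional vertex has at least one admissible color, and we fix one. Every other vertex of $U$ has at least two, and we fix two.

Suppose $z$ is a proper coloring of $O\cup L_2$, with the prescribed colors on $L_2$, and with each $z_v$ for $v\in O$ either admissible or equal to $x_v$. Then changing $x$ into $z$ in increasing order is legal. It remains to find such a $z$ close to $x$.

\medskip\emph{A branching process.}
Place a particle of generation $0$ on each vertex of $L_2$. Each particle selects one or two colors, and has a child on every neighbor whose color in $x$ is selected.
\begin{itemize}
\item On $L_2$ it selects the prescribed color.
\item On $O\setminus U$ it selects the escape color.
\item On an exceptional vertex it selects the fixed admissible color.
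\item On any other vertex of $U$ it selects both fixed colors if its generation is even, and one of them uniformly at random if it is odd.
\end{itemize}
Children always lie in $O$ and are earlier than their parent. As before, a particle on $O\setminus U$ has fewer than $T$ generations of descendants.

A particle of generation $g$ on $v\in U$ corresponds to an increasing path of length $g$ from $v$ to $L_2$. Such a path has at most $1+g/10$ exceptional vertices, so there are at most $2^{1+g/10}$ such paths. Each is realized with probability at most $2^{-\lfloor g/2\rfloor+1+g/10}$. The mean number of these particles is therefore at most $8\cdot2^{-0.3g}$. As in Section~\ref{sec:A}, for small $\delta$ there is an outcome in which the set $W$ of visited vertices of $O$ has size at most $\frac12\min\{\zeta,\rho'\}N$.

Give each $v\in W$ the list consisting of $x_v$ and the colors selected there. Give each vertex of $L_2$ its prescribed color as its only choice. The vertices of $O\setminus W$ keep their colors, which occur in no neighbor's list. It suffices to color $W\cup L_2$ properly from the lists.

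Suppose this is impossible, and let $X\subseteq W$ be minimal such that $X\cup L_2$ cannot be colored. By minimality, the degree of each $v\in X$ in $X\cup L_2$ is at least the size of its list, and $x_v$ belongs to the list of one of these neighbors. In particular, all degrees are at least two, and only one color is selected at a plain vertex.

By (\ref{eq:rel}) and $(*)$, some $v_0\in X$ has only plain vertices within distance $T+3$. Choose successively a neighbor $v_{i+1}$ of $v_i$ whose list contains $x_{v_i}$. This must be the one color selected at $v_{i+1}$, so every particle on $v_{i+1}$ has a child on $v_i$.

A particle on $v_{T+3}$ thus has a line of descendants down to $v_0$. The four particles on $v_{T+3},\dots,v_T$ lie in $U$. Two of them have even generation, and at most one is on an exceptional vertex. So one of them selects two colors, a contradiction. \qed

\section{Explicit bounds}
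\label{sec:bounds}

We prove Theorem~\ref{thm:bounds} by counting cores $K$ of size $sN$ together with their values. For each $m$, we may replace the number of constraints by a Poisson variable of mean $m$, at the cost of a factor $O(\sqrt N)$. Disjoint families of possible constraints then behave independently.

In each case we bound the mean number of cores by $\exp\{Ns\,G(s)+o(N)\}$. It suffices that $G$ be negative, uniformly over smaller densities and over $s$ bounded away from zero. The choice of $K$ contributes $h(s)-\log s$ to $G$, where
\begin{equation}
h(s)=-\frac{1-s}{s}\log(1-s)=1-\sum_{n\ge1}\frac{s^n}{n(n+1)}\ .
\end{equation}

\subsection{$k$-SAT for all $k\ge3$}

Put $c=\alpha k2^{-k}$. Each variable of $K$ has two possible values, and needs a blocking clause inside $K$. The mean number of such clauses is $cs^{k-1}+o(1)$. Hence we may take
\begin{equation}
G(s)=\log(2c)+(k-2)\log s+h(s)\le\log(2c)+\log s+1-\frac s2-\frac{s^2}6\le\log(2c)+\frac13\ ,
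\end{equation}
which is negative for $c\le1/3$.

\subsection{$3$-SAT}

We use two further conditions. No clause has three false literals in $K$. No clause has exactly two variables in $K$, both with false literals, since its third variable could then be added to the core. The mean numbers of these clauses are, to leading order, $\alpha Ns^3/8$ and $3\alpha Ns^2(1-s)/4$.

A variable has a blocking clause with probability $1-e^{-t}\le t\,e^{-t/2+t^2/24}$, where $t=3\alpha s^2/8$. This gives
\begin{equation}
G(s)=h(s)+\log\frac{3\alpha s}{4}-\alpha\Big(\frac{3s}4-\frac{7s^2}{16}\Big)+\frac{3\alpha^2s^4}{512}\ .
\end{equation}
The bracket is at most $9/28$, so $G$ increases with $\alpha$ on $(0,2]$ and we may set $\alpha=2$. From $h''\le-\frac13-\frac s2-\frac35s^2$ we get
\begin{equation}
G''(s)\le\frac{17}{12}-\frac1{s^2}-\frac s2<0\qquad\text{on }(0,1]\ .
\end{equation}
Direct evaluation gives $G(3/4)<-0.045$ and $0<G'(3/4)<0.055$. By concavity, $G<-0.03$ on $(0,1]$.

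\subsection{Graph coloring for large $q$}

Let $d=2\alpha$ and $f(t)=-\log(1-e^{-t})$. Suppose the color classes of $K$ have sizes $s_1N,\dots,s_qN$. Every vertex of class $i$ needs a neighbor in class $j$, and conversely. The exponential cost of this event, divided by $N$, is at least the larger of $s_if(ds_j)$ and $s_jf(ds_i)$.

Different pairs of classes are independent, and $t\mapsto(s-t)f(dt)$ is convex on $(0,s]$. The total cost is thus at least
\begin{equation}
\frac12\sum_j(s-s_j)f(ds_j)\ge\frac{q-1}{2}\,s\,f(ds/q)\ .
\end{equation}
We may take $G(s)=\log(eq/s)-\frac{q-1}2f(ds/q)$, which increases with $d$. Set $d/q=\log q-\log\log q-1$.

For $s\ge q^{-1/10}$, the bound $f(ds/q)\ge e^{-d/q}=e\log q/q$ gives
\begin{equation}
G(s)\le1+1.1\log q-\frac e2\Big(1-\frac1q\Big)\log q\ .
\end{equation}
For $s<q^{-1/10}$ and large $q$, the bound $f(t)\ge\log(1/t)$ gives $G(s)\le\big(12-\frac{q-1}4\big)\log(1/s)$. Both expressions are negative when $q$ is large. \qed

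\section{Conclusion}
\label{sec:concl}

The study of the uniform measure in~\cite{MRS} separated clustering from freezing. For the whole solution set of the models (A) and (B), we have found that:
\begin{enumerate}
\item A cluster can neither split nor vanish unless almost frozen solutions are present. This holds at every bounded density, including for $3$-SAT and $4$-coloring.
\item In the standard ensembles, all solutions are connected up to $\alpha_0$. Single-site dynamics is therefore irreducible in this range.
\item Connectivity, a property of all pairs of solutions, can be proved by a first moment count of cores.
\end{enumerate}

Several questions remain.
\begin{enumerate}
\item[$(a)$] Above $\alpha_0$ we obtain almost frozen solutions, along a sequence of sizes. We have not shown that exactly frozen ones appear w.h.p.\ at the same density. So $\alpha_0$ is proved to be a lower bound on the connectivity threshold, and equality is open.
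\item[$(b)$] Connectivity does not exclude entropic bottlenecks. Our results give no useful bound on the conductance by which pure states are defined in~\cite{MRS}.
\item[$(c)$] The value of $\alpha_0$ for small $k$ is not determined here. It would be interesting to compare it with the cavity thresholds at negative Parisi parameter, and with the approach of~\cite{BDSZ}.
\end{enumerate}

\appendix
\section{Proof of Lemma~\ref{lem:sparse}}

A fixed set of at most $\rho N$ variables meets each constraint with probability at most $k\rho$. It therefore meets more than $\theta N$ constraints with probability at most $(e\alpha k\rho/\theta)^{\theta N}$. This is below $4^{-N}$ for small $\rho$, and a union bound proves the first assertion.

Now fix $W$ of size $n\le N/(2k)$, and put $X_a=(|\da\cap W|-1)_+$. For $i\ge1$ we have $\P[X_a\ge i]\le(kn/N)^{i+1}$. With $z=N/(2kn)\geq1$, this gives $\E z^{X_a}\le1+kn/N$. By Markov's inequality and a union bound, the probability that (\ref{eq:sparse}) fails for some set of size $n$ is at most
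\begin{equation}
\Big(\frac{eN}{n}\Big)^ne^{\alpha kn}z^{-(1+\theta)n}
=\Big[e^{1+\alpha k}(2k)^{1+\theta}\Big(\frac nN\Big)^{\theta}\Big]^n .
\end{equation}
Choose $\rho\le1/(2k)$ so small that the bracket is at most $1/2$ for $n\le\rho N$. The sum over $1\le n\le\rho N$ tends to zero by dominated convergence. The sum over $u'N\le n\le\rho N$ is exponentially small. \qed

\end{document}
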